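# THE COST OF GENERAL CONVERGENCE TO THE ABSOLUTE MAXIMUM CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power method finds a dominant eigenvector from almost every start, whereas its analogues for the maximal correlation problem may stop at local maximizers. This paper shows that the defect can be cured cheaply for two sets of variables, but not for three. We consider deterministic stationary algebraic iterations, with unlimited storage and free multiplication by the data matrix, whose limits are attracting fixed points. For two sets with $n$ variables in all, $O(n)$ nonlinear operations per step suffice to reach the absolute maximum for almost every matrix and almost every start. Suppose instead that three of the sets have at least $d$ variables each, and that a step uses fewer than $0.58\lfloor d/8\rfloor^2$ nonlinear operations and comparisons. We prove that if the iteration is attracted to a global maximizer for almost every matrix, then it is also attracted to a nonglobal one for an open set of matrices. No complexity hypothesis is used. For a fixed number $m\ge3$ of sets of equal size, we also prove that a polynomial matrix inequality of order and degree $n^{O(1)}$ needs $\Omega(n^2/\log n)$ auxiliary multipliers to characterize the global maximizers.

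*Key words and phrases.* Maximal correlation, multivariate eigenvalue problem, generally convergent algorithm, global optimality condition, semialgebraic set.

## 1. Introduction

Given several sets of random variables, one often wants a linear combination from each set such that the combinations are as strongly correlated as possible. The question goes back to Hotelling [12] and Horst [11]. Let $n=n_1+\cdots+n_m$. Partition a symmetric positive definite matrix $A\in\mathbb R^{n\times n}$ and a vector $x\in\mathbb R^n$ into blocks $A_{ij}\in\mathbb R^{n_i\times n_j}$ and $x_i\in\mathbb R^{n_i}$. The maximal correlation problem (MCP) is to find

$$r^*(A):=\max_{x\in\mathcal M}x^\top Ax,\qquad \mathcal M:=\{x:\ \|x_1\|=\cdots=\|x_m\|=1\}. \tag{1.1}$$

Its critical points are the solutions of the multivariate eigenvalue problem (MEP)

$$Ax=\Lambda x,\qquad x_i^\top x_i=1\quad(i=1,\dots,m), \tag{1.2}$$

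where $\Lambda=\operatorname{diag}\{\lambda_1I_{n_1},\dots,\lambda_mI_{n_m}\}$. The standard solver is Algorithm 1, whose convergence was analyzed by Chu and Watterson [6].

> **Algorithm 1.** One Horst–Jacobi step [11].
>
> Given $x$, compute $y:=Ax$.
>
> **for** $i=1,\dots,m$ **do** $\lambda_i:=\|y_i\|$, $\ x_i^+:=y_i/\lambda_i$.

For $m=1$ this is the power method, which generically finds the global maximum. For $m\ge2$ it can be trapped by a local one.

Several remedies have been studied. Hanafi and ten Berge [10] showed that the sufficient condition $A\preceq\Lambda$ for global optimality is also necessary when $m=2$ or $A$ has positive entries. Zhang and Chu [23] proved that $A_{ii}\preceq\lambda_iI$ is always necessary. They turned this condition into a strategy for leaving bad solutions, analyzed the Gauss–Seidel variant, and asked which other eigenvalue techniques carry over to the MEP. Convergence to a global maximizer has been established for nonnegative irreducible matrices [24, 25].

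Two questions underlie this work. Is there an iteration, comparable in cost to Algorithm 1, that generically converges to the absolute maximum? Is there a simple condition, like the two above, that is both necessary and sufficient? Known complexity results do not settle them. The MCP is NP-hard when $m$ is part of the input [18], but problems with a fixed number of quadratic forms admit polynomial time algorithms [2, 9].

Our main result, Theorem 6.1, answers the first question negatively for $m\ge3$, within the class of iterations defined in Section 2. These iterations may store any amount of data and may use rational functions of $A$ free of charge. They are deterministic and stationary, and their limits must be attracting fixed points. If three blocks have size at least $d$, then convergence to the absolute maximum for almost all matrices and starts requires at least $\lfloor d/8\rfloor^2\log_2(3/2)$ nonlinear operations and comparisons per step. Algorithm 1 uses $n+m$. The bound holds even if $A_{ii}=I$ for all $i$, as is the case for whitened data.

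The mere presence of local maximizers does not explain this bound. They also occur for $m=2$, and yet Theorem 3.1 shows that Algorithm 1 almost surely avoids them when started from a complex vector.

Two companion results have the same proof. For three sets of equal size $d\ge56$, no blockwise normalized rational iteration on $x$, of any degree, is generically attracted to a global maximizer and to no other local maximizer (Theorem 6.2). For the same sizes, no polynomial matrix inequality in $A$, $x$ and $\Lambda$ characterizes global optimality. Theorem 6.3 proves this and bounds from below the number of additional multipliers that are needed.

The notion of general convergence is due to Smale [21]. McMullen [14] proved that no complex rational iteration in one variable is generally convergent for finding roots of polynomials of degree at least four. That obstruction disappears when complex conjugation is allowed [20], so it does not apply to real arithmetic.

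Our obstruction comes from real algebraic geometry. The signs of a polynomial at a hierarchy of infinitesimals form, up to sign, a character. This fact underlies the theory of fans [1] and was used for decision trees by Grigoriev, Karpinski and Smolensky [8], in a line of work begun by Rabin [17]. Counting only nonlinear operations and applying Bézout's theorem follows Strassen [22]; see also Ben-Or [4]. We combine these ideas with the observation that stability of a fixed point is a conjunction of polynomial inequalities. The other ingredient is an explicit encoding of all trigonometric polynomials of degree about $d^2/32$ in a three-set MCP. A related quadratic phenomenon, for the number of components of an intersection of three real quadrics, was found by Degtyarev, Itenberg and Kharlamov [7] by different methods.

Section 2 defines the iterations, and Section 3 treats two sets. The encoding is built in Section 4 and the counting argument in Section 5. Section 6 contains the lower bounds.

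## 2. Iterative schemes and their cost

Let $\mathcal A_+$ be the set of symmetric positive definite matrices, and let $\mathcal A_I\subset\mathcal A_+$ consist of those with $A_{ii}=I$ for all $i$. The symbol $\mathcal A$ stands for either set. The words "open", "null" and "almost every" refer to its affine hull. A symmetric matrix is *hollow* if its diagonal blocks vanish.

We describe a step of an iteration by the equations that its intermediate results satisfy.

**Definition 2.1.** Let the *state* be $z\in\mathbb R^N$, where $N$ is arbitrary. A *branch* consists of

- a vector $y\in\mathbb R^M$ of work variables, where $M$ is arbitrary;
- $M$ polynomial equations $F(A,z,y)=0$, each of degree at most two in $(z,y)$;
- finitely many polynomial inequalities $g(A,z,y)>0$;
- two subvectors of $y$, the *new state* $Sy\in\mathbb R^N$ and the *output* $S'y\in\mathbb R^n$.

The degrees in $A$ are unrestricted, as are the number and degrees of the inequalities. Call $y$ *admissible* for $(A,z)$ if the equations and inequalities hold and $\partial F/\partial y$ is nonsingular.

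An *iteration* is a finite family of branches such that every $(A,z)$ has at most one admissible pair of a branch and a vector $y$. If branch $\nu$ has $s_\nu$ equations of degree two in $(z,y)$, the *cost* of the iteration is $\log_2\sum_\nu2^{s_\nu}$.

By the implicit function theorem, the new state is an analytic function $T_A(z)$ on an open set. A fixed point $z$ in this set is *attracting* if $T_A'(z)$ has spectral radius less than one. The iteration is *generally convergent on $\mathcal A$* if, for almost every $A\in\mathcal A$ and almost every initial state, the iterates are defined and converge to an attracting fixed point whose output is a global maximizer.

**Example 1.** Consider a program for one step. Charge nothing for additions, or for multiplication by matrices whose entries are rational functions of $A$. Charge one unit for each other product, inner product, quotient, square root or sign test. Away from zero denominators, radicands and tested quantities, each path through the program is a branch. Suppose every path is charged at most $s$ units, and path $\nu$ makes $c_\nu$ tests. Kraft's inequality gives

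$$\sum_\nu2^{s_\nu}\le2^s\sum_\nu2^{-c_\nu}\le2^s,$$

so the cost is at most $s$.

Algorithm 1 and its Gauss–Seidel variant have cost $n+m$, from the equations $\lambda_i^2=y_i^\top y_i$ and $\lambda_ix_i^+=y_i$. Solving a nonsingular system with matrix $A-\Lambda$ adds only $n$. Finding a simple largest eigenvalue $\mu$ and a unit eigenvector $u$ of a symmetric $\ell\times\ell$ matrix $X$ adds $\ell+1$. Here the eigenpair is selected by $\mu I-X+uu^\top\succ0$ and by an inequality that fixes the sign of $u$.

We need two elementary facts. For $x\in\mathcal M$, let $\Lambda(x)$ be given by $\lambda_i=x_i^\top(Ax)_i$, and let $P_x=\operatorname{diag}\{I-x_ix_i^\top\}$ be the projection onto the tangent space $\mathcal T_x\mathcal M$. A solution of the MEP is *nondegenerate* if $P_x(A-\Lambda)P_x$ is nonsingular on $\mathcal T_x\mathcal M$. Equivalently, the Jacobian of (1.2) in $(x,\lambda)$ is nonsingular.

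**Lemma 2.2.** *Let $m\ge2$. For almost every $A\in\mathcal A$, all real solutions of the MEP are nondegenerate. Over an algebraically closed extension of $\mathbb R$, the system (1.2) has at most*

$$\Delta:=2^m\binom nm$$

*nonsingular solutions.*

*Proof.* Let $v_i\perp x_i$ and $j\ne i$. The hollow matrix whose only nonzero blocks are $B_{ij}=B_{ji}^\top=v_ix_j^\top$ maps $x$ to the vector whose only nonzero block is $v_i$. Hence $B\mapsto P_xBx$ maps the hollow matrices onto $\mathcal T_x\mathcal M$. The pairs $(A,x)$ with $P_xAx=0$ therefore form a manifold of the same dimension as $\mathcal A$. Sard's theorem for its projection to $\mathcal A$ gives the first assertion.

The second is the two-homogeneous Bézout bound [15], namely the coefficient of $\alpha^n\beta^m$ in $(\alpha+\beta)^n(2\alpha)^m$. □

Call a condition *basic* if it is a finite conjunction of polynomial equations and strict polynomial inequalities. Rational functions may be used as well, because $P/Q>0$ means $PQ>0$, and $Q\neq0$ means $Q^2>0$. Positive definiteness is basic by Sylvester's criterion.

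**Lemma 2.3.** *The following conditions are basic:*

1. *$x$ is a nondegenerate local maximizer for $A$;*
2. *a given square matrix $J$ of rational functions is defined and has spectral radius less than one.*

*Proof.* The first condition says that $x\in\mathcal M$, $Ax=\Lambda(x)x$ and $P_x(\Lambda(x)-A)P_x+I-P_x\succ0$.

The spectral radius of $J$ is less than one exactly when the Stein equation $X-J^\top XJ=I$ has a unique symmetric solution and that solution is positive definite. Uniqueness is the nonvanishing of a determinant, and $X$ is then rational in $J$. □

## 3. General convergence for two sets

Apply Algorithm 1 to a complex vector $z\in\mathbb C^n$. After each step, multiply by the unimodular scalar that makes the first entry positive, and output the real part. This iteration has cost at most $4n+3$.

The generic absence of spurious local maximizers after complexification is a special case of [5, Theorem 1.4], and our treatment of saddles follows [13]. We include a direct proof because the result marks the boundary of the main theorem.

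**Theorem 3.1.** *For $m=2$, this iteration is generally convergent on $\mathcal A_+$.*

*Proof.* Almost every $A$ has the following three properties.

- The MEP has finitely many real solutions, by Lemma 2.2.
- The kernel of $A-\Lambda$ has dimension at most one for every real $\Lambda$. Indeed, symmetric matrices of corank at least two have codimension three, while $\Lambda$ has two parameters.
- At every real solution, $\lambda_1$, $\lambda_2$ and the first entry of $x$ are nonzero. Each vanishes only on a lower dimensional subset of the manifold in the proof of Lemma 2.2.

Fix such an $A$. Let $\mathcal H$ denote the Horst–Jacobi step on $\mathcal M_{\mathbb C}=\{z:\|z_1\|=\|z_2\|=1\}$. It commutes with unimodular scalars, so it acts on the quotient manifold $\mathcal Q$ by these scalars. If $z^+=\mathcal H(z)$, then $Az=\Lambda z^+$ with $\Lambda\succ0$, and

$$(z^+)^*Az^+-z^*Az=(z^+-z)^*(A+\Lambda)(z^+-z).$$

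Along an infinite orbit the steps therefore tend to zero, and every limit point satisfies $Az=\Lambda z$ with $\Lambda\succeq0$. By the three properties, the orbit converges in $\mathcal Q$ to the class of a single real solution $x$, at which $\Lambda\succ0$.

For $u\in\mathcal T_x\mathcal M$ and $v\in\mathbb R^n$,

$$\mathcal H'(x)(u+\mathrm iv)=\Lambda^{-1}P_xAu+\mathrm i\,\Lambda^{-1}Av.$$

Both parts are self-adjoint and positive definite in the inner product given by $\Lambda$. Passing to $\mathcal Q$ removes the eigenvector $\mathrm ix$. There are two cases.

**Case I:** $A\preceq\Lambda$. Then $x$ is a global maximizer, since the objective is at most $\lambda_1+\lambda_2=x^\top Ax$ on $\mathcal M$. The kernel of $A-\Lambda$ is spanned by $x$, so all remaining eigenvalues lie in $(0,1)$.

**Case II:** $A\not\preceq\Lambda$. Then some eigenvalue exceeds one. By the center-stable manifold theorem [19, Theorem III.7], the points whose orbits stay sufficiently near the class of $x$ form a null set.

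Let $\Pi_1,\Pi_2$ be the projections onto the blocks. The map $\mathcal H$ is defined and is a local diffeomorphism wherever

$$\det\big[\operatorname{Re}(z^*\Pi_iA^{-1}\Pi_jAz)\big]_{i,j=1}^2\ne0.$$

At a real solution this polynomial is $\lambda_1\lambda_2$ times a positive Gram determinant. Its zeros in the connected analytic manifold $\mathcal M_{\mathbb C}$ thus form a null set, and so preimages of null sets under $\mathcal H$ are null. The first step, from $\mathbb C^n$ to $\mathcal M_{\mathbb C}$, is a submersion outside a null set.

It follows that almost every orbit is defined forever, has nonzero first entries, and ends in Case I. The vectors of $\mathcal M_{\mathbb C}$ with positive first entry form a chart of $\mathcal Q$, and our iteration takes its values in this chart. Its limit is therefore an attracting fixed point whose output is $\pm x$. □

## 4. Trigonometric polynomials inside the three-set problem

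For the rest of the paper we assume

$$m\ge3,\qquad n_1,n_2,n_3\ge d\ge8,\qquad \kappa:=\lfloor d/8\rfloor,\qquad k:=\kappa^2. \tag{4.1}$$

We shall confine $x$, in three stages, to a set on which hollow quadratic forms reproduce all trigonometric polynomials of degree at most $2k$. As in the evaluation scheme of Paterson and Stockmeyer [16], high degrees arise from products of two short lists of functions.

Put $K=2\kappa$ and $L=\kappa-1$, so that $K(L+1)=2k$. Let $V=\mathbb R\times\mathbb C^K\times\mathbb C^L$, regarded as a real vector space. Write its elements as $y=(h,p_1,\dots,p_K,\zeta_1,\dots,\zeta_L)$, and set $p_0=\zeta_0=h$. Equip $V$ with the Lorentz form

$$\langle y,y\rangle=\sum_{j=1}^K|p_j|^2+\sum_{l=1}^L|\zeta_l|^2-(K+L)h^2.$$

Fix distinct $\beta_1,\dots,\beta_L\in(0,1)$ and define

$$b_0=1,\qquad b_l(\omega)=\frac{\omega-\beta_l}{1-\beta_l\omega},\qquad W(\omega)=\prod_{l=1}^L(1-\beta_l\omega).$$

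Let $\gamma(\theta)\in V$ have coordinates $h=1$, $p_j=e^{\mathrm ij\theta}$ and $\zeta_l=b_l(e^{\mathrm iK\theta})$. All of them have modulus one, so $\langle\gamma(\theta),\gamma(\theta)\rangle=0$.

**Lemma 4.1.** *For every real trigonometric polynomial $q$ of degree at most $2k$ there is a real quadratic form $\Psi_q$ on $V$, depending linearly on $q$, such that*

$$\Psi_q(\gamma(\theta))=q(\theta)\,/\,|W(e^{\mathrm iK\theta})|^2.$$

*Proof.* The functions $b_0,\dots,b_L$ are linearly independent, as their poles show. Hence they span the functions $P/W$ with $\deg P\le L$. The products $z^jb_l(z^K)$, with $0\le j\le K$ and $0\le l\le L$, therefore span the functions $P(z)/W(z^K)$ with $\deg P\le2k$.

Consider the real linear map

$$P\mapsto\operatorname{Re}\big(P(e^{\mathrm i\theta})\overline{W(e^{\mathrm iK\theta})}\big).$$

Its domain has real dimension $4k+2$. Its values are trigonometric polynomials of degree at most $2k$, which form a space of dimension $4k+1$. If $P$ is in the kernel, then $P(z)/W(z^K)$ is holomorphic on the closed unit disc and purely imaginary on the circle, so it is an imaginary constant. The kernel has dimension one, and the map is onto. We may thus take $\Psi_q=\operatorname{Re}\sum c_{jl}p_j\zeta_l$, with coefficients linear in $q$. □

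The next lemma forces the coordinates $\zeta_l$ to be correct once the $p_j$ are. Define the quadratic form

$$\Phi(y)=\sum_{l=1}^L\Big[(\beta_l+\beta_l^{-1})(|\zeta_l|^2+h^2)-2\operatorname{Re}\big(\bar\zeta_l(\beta_l^{-1}p_K-2h+\beta_l\bar p_K)\big)\Big]-4Lh\operatorname{Re}p_K .$$

**Lemma 4.2.** *Suppose that $y\neq0$, $\langle y,y\rangle=0$ and $p_j=he^{\mathrm ij\theta}$ for all $j$. Then $\Phi(y)\ge0$, with equality exactly when $y=h\gamma(\theta)$.*

*Proof.* We have $h\ne0$, so we may scale to $h=1$. Then $\sum_{l\ge1}|\zeta_l|^2=L$. Put $\omega=p_K$. Since $|\omega|=1$,

$$\beta_l^{-1}\big|(1-\beta_l\omega)\zeta_l-(\omega-\beta_l)\big|^2=(\beta_l+\beta_l^{-1}-2\operatorname{Re}\omega)(|\zeta_l|^2+1)-2\operatorname{Re}\big(\bar\zeta_l(\beta_l^{-1}\omega-2+\beta_l\bar\omega)\big).$$

The sum of the right sides over $l=1,\dots,L$ is $\Phi(y)$. □

To force the coordinates $p_j$, we use pairs of vectors. Let $E$ be the space of all $\xi=(u,v)\in V\times V$ such that

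$$p_j(u)-\mathrm i\,p_j(v)=p_{j-1}(u)+\mathrm i\,p_{j-1}(v),\qquad j=1,\dots,K. \tag{4.2}$$

These equations determine $p_1(u),\dots,p_K(u)$ successively. Hence

$$d':=\dim E=2(1+2K+2L)-2K=8\kappa-2\le d.$$

Define $Q_1(\xi)=\langle u,u\rangle-\langle v,v\rangle$ and $Q_2(\xi)=\langle u,v\rangle$.

**Lemma 4.3.** *Suppose that $0\ne\xi\in E$ and $Q_1(\xi)=Q_2(\xi)=0$. Then $\langle u,u\rangle\ge0$. The vectors $\xi$ for which equality holds are exactly the pairs*

$$\xi=(y\cos\varphi,\ y\sin\varphi), \tag{4.3}$$

*where $y$ satisfies the hypotheses of Lemma 4.2 with $\theta=2\varphi$.*

*Proof.* Choose $\varphi$ so that $y'=v\cos\varphi-u\sin\varphi$ has $h(y')=0$, and put $y=u\cos\varphi+v\sin\varphi$. The hypotheses give $\langle u,u\rangle=\langle y,y\rangle=\langle y',y'\rangle$.

The Lorentz form is positive definite on the hyperplane $h=0$. This common value is therefore nonnegative, and it vanishes only if $y'=0$. In that case (4.3) holds, and (4.2) becomes $p_j(y)=e^{2\mathrm i\varphi}p_{j-1}(y)$. The converse follows by substitution. □

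We now transfer the construction to $\mathcal M$.

**Theorem 4.4.** *Assume (4.1). There are hollow matrices $B_0,B_1,B_2$, and a hollow matrix $B(q)$ depending linearly on a real trigonometric polynomial $q$ of degree at most $2k$, with the following properties. Put*

$$B=B_0+\eta_3\big(B_1+\eta_2(B_2-\eta_1B(q))\big). \tag{4.4}$$

1. *If $q$ takes a negative value, then $\max_{\mathcal M}x^\top Bx>3$ for all positive $\eta_1,\eta_2,\eta_3$.*
2. *If $q$ is positive everywhere, then $\max_{\mathcal M}x^\top Bx<3$ whenever $\eta_1,\eta_2,\eta_3>0$ are chosen sufficiently small, in this order.*

*Proof.* Identify $E$ with $\mathbb R^{d'}$, and quadratic forms on $E$ with symmetric matrices. Put

$$G_1=I+\epsilon Q_1,\qquad G_2=I+\epsilon Q_2,\qquad G_3=I,\qquad G_{12}=\tfrac12(G_3-G_1-G_2).$$

Fix $\epsilon>0$ so small that

$$\Gamma=\begin{pmatrix}G_1&G_{12}\\G_{12}&G_2\end{pmatrix}\succ0.$$

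This is possible because $\Gamma\succ0$ at $\epsilon=0$.

For $i=1,2,3$, split $x_i=(x_i',x_i'')$ with $x_i'\in\mathbb R^{d'}$, and put $\xi_i=G_i^{-1/2}x_i'$. Define

$$f_0(x)=-\begin{pmatrix}\xi_1-\xi_3\\\xi_2-\xi_3\end{pmatrix}^{\!\top}\Gamma\begin{pmatrix}\xi_1-\xi_3\\\xi_2-\xi_3\end{pmatrix}-\sum_{i=1}^3\|x_i''\|^2\le0 .$$

The terms involving $x_i$ alone add up to $-\|x_i\|^2$. Thus $f_0(x)=x^\top B_0x-3$ on $\mathcal M$, with $B_0$ hollow.

On the zero set $Z_0\subset\mathcal M$ of $f_0$, the vectors $x_i''$ vanish and the $\xi_i$ have a common value $\xi$. The three sphere constraints then read $\xi^\top G_i\xi=1$, that is,

$$\|\xi\|=1,\qquad Q_1(\xi)=Q_2(\xi)=0.$$

Every such $\xi$ occurs.

On $Z_0$, any quadratic form $\xi^\top X\xi$ equals $\xi_1^\top X\xi_2$, which is a hollow form in $x$. In this way let $B_1$, $B_2$ and $B(q)$ represent, respectively,

$$-\langle u,u\rangle,\qquad-\Phi(u)-\Phi(v),\qquad\Psi_q(u)+\Psi_q(v).$$

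By Lemma 4.3, $x^\top B_1x\le0$ on $Z_0$, and its zero set $Z_1\subset Z_0$ is described by (4.3). On $Z_1$ we have $x^\top B_2x=-\Phi(y)\le0$. By Lemma 4.2, the zero set $Z_2\subset Z_1$ of this form is given by $y=h\gamma(\theta)$ with $h\ne0$, and every $\theta$ occurs. On $Z_2$,

$$x^\top B(q)x=h^2q(\theta)/|W(e^{\mathrm iK\theta})|^2 .$$

The first assertion follows.

For the second, let $f$ and $g$ be continuous on a compact set $Z$, with $f\le0$ on $Z$ and $g<0$ wherever $f=0$. Then $f+\eta g<0$ on $Z$ for all small $\eta>0$, because $f$ is bounded away from zero on $\{g\ge0\}$. Start with $g=-x^\top B(q)x$, and apply this observation on $Z_1$, then on $Z_0$, and then on $\mathcal M$. □

## 5. Sign patterns of algebraic solutions

A statement about $t=(t_1,\dots,t_D)$ holds *for successively small $t$* if it holds whenever $t_1>0$ is sufficiently small, $t_2>0$ is sufficiently small given $t_1$, and so on. The following example contains the obstruction that we shall use.

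**Example 2.** For successively small $(t_1,t_2)$, the quartic $(u^2\mp t_1)^2\mp t_2$ is positive on $\mathbb R$ for exactly three of the four choices of signs. In contrast, the sign of a nonzero polynomial at $(\pm t_1,\pm t_2)$ is the sign of a single monomial. A basic condition therefore holds for zero, one, two or four choices, and never for three.

We shall place $k$ copies of this example side by side. Let $D\ge2k$. For $a\in\mathbb Z^{2k}$, let $t^{(a)}$ be obtained from $t$ by replacing $t_j$ with $(-1)^{a_j}t_j$ for $j\le2k$. It depends only on the class of $a$ in $\mathbb F_2^{2k}$. Define

$$\mathcal G=\{a\in\mathbb F_2^{2k}:\ (a_{2j-1},a_{2j})\ne(0,0)\ \text{ for } j=1,\dots,k\}.$$

**Lemma 5.1.** *Assume (4.1). For some $D$, there are a polynomial matrix $A(t)$ and a polynomial $\tau(t)$, the latter independent of $t_1,\dots,t_{2k}$, with the following properties. For every $a$, every semialgebraic null set $\mathcal N\subset\mathcal A$, and successively small $t$,*

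1. *$A(t^{(a)})\in\mathcal A\setminus\mathcal N$;*
2. *$r^*(A(t^{(a)}))<\tau(t)$ if $a\in\mathcal G$, and $r^*(A(t^{(a)}))>\tau(t)$ otherwise.*

*Proof.* Let $\theta_j=2\pi j/k$ and

$$q_t(\theta)=\prod_{j=1}^k\Big[\big(\cos(\theta-\theta_j)-1+t_{2j-1}\big)^2-t_{2j}\Big].$$

This trigonometric polynomial has degree $2k$. Replace $t$ by $t^{(a)}$.

If $a_{2j}=1$, the $j$th factor is positive. If $a_{2j-1}=1$, it is at least $t_{2j-1}^2-t_{2j}>0$. If both entries vanish, it equals $-t_{2j}$ at a point close to $\theta_j$, where the other factors are positive. Thus $q_{t^{(a)}}$ is positive for $a\in\mathcal G$ and takes a negative value otherwise.

Write $\eta_j=t_{2k+j}$, and form $B$ from $q_t$ by (4.4). Let $\{E_j\}$ be a basis of the symmetric matrices if $\mathcal A=\mathcal A_+$, and of the hollow matrices if $\mathcal A=\mathcal A_I$. Put

$$A(t)=I+\eta_4B+\sum_j\eta_{4+j}E_j,\qquad\tau(t)=m+3\eta_4 .$$

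Without the last sum, positive definiteness is clear and the second assertion follows from Theorem 4.4. Both persist under a sufficiently small perturbation.

Finally, $\mathcal N$ lies in the zero set of a nonzero polynomial $P$ on the affine hull of $\mathcal A$. Because of the last sum, $P(A(t^{(a)}))$ is a nonzero polynomial in $t$. It does not vanish for successively small $t$. □

The coordinates of a fixed point are algebraic functions of $t$, and need not be rational. The next theorem extends Example 2 to this setting.

**Theorem 5.2.** *Consider finitely many square real polynomial systems $F_\nu(t,y)=0$, each accompanied by a basic condition on $(t,y)$. Suppose that system $\nu$ has at most $\Delta_\nu$ nonsingular solutions over an algebraic closure of $\mathbb R(t)$. Call $a$ accepted if, for successively small $t$, some system has a real nonsingular solution at $t^{(a)}$ that satisfies its basic condition. If the set of accepted $a$ is $\mathcal G$, then*

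$$\sum_\nu\Delta_\nu\ge(3/2)^k.$$

*Proof.* Let $\mathsf R$ be obtained from $\mathbb R$ by forming Puiseux series in $t_1$, then in $t_2$, and so on. This field is real closed, and $\mathsf C=\mathsf R[\mathrm i]$ is algebraically closed [3, Chapter 2]. An element of $\mathsf C$ has a unique expansion $\sum c_\alpha t^\alpha$, with $\alpha\in\mathbb Q^D$ and $c_\alpha\in\mathbb C$. Its *dominant term* is found by minimizing $\alpha_D$, then $\alpha_{D-1}$, and so on. The element lies in $\mathsf R$ when all its coefficients are real, and its sign is then that of the dominant coefficient.

The same rule gives the sign of a real polynomial for successively small $t$. By quantifier elimination, a first-order statement about $t$ therefore holds in $\mathsf R$ exactly when it holds for successively small real $t$. So we may test acceptance in $\mathsf R$.

For $a\in\mathbb Z^{2k}$, define

$$\phi_a\Big(\sum c_\alpha t^\alpha\Big)=\sum c_\alpha\chi_a(\alpha)t^\alpha,\qquad\chi_a(\alpha)=\exp\Big(\mathrm i\pi\sum_{j\le2k}a_j\alpha_j\Big).$$

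These are automorphisms of $\mathsf C$ over $\mathbb C$. They satisfy $\phi_a\phi_b=\phi_{a+b}$ and $\phi_a(t)=t^{(a)}$. For $a,a',a''\in\mathbb Z^{2k}$ and $c_\alpha\ne0$,

$$c_\alpha\chi_{a-a'+a''}(\alpha)=\frac{c_\alpha\chi_a(\alpha)\cdot c_\alpha\chi_{a''}(\alpha)}{c_\alpha\chi_{a'}(\alpha)}. \tag{5.1}$$

Consequently, if $\phi_a(w)$, $\phi_{a'}(w)$ and $\phi_{a''}(w)$ lie in $\mathsf R$, then so does $\phi_{a-a'+a''}(w)$. If the first three are positive, so is the fourth.

Let $y$ be a nonsingular solution of $F_\nu(t,y)=0$ over $\mathsf C$. Then $\phi_a(y)$ is a nonsingular solution at $t^{(a)}$, and every nonsingular solution at $t^{(a)}$ arises in this way. Let $U(\nu,y)$ be the set of $a\in\mathbb Z^{2k}$ for which $\phi_a(y)$ has coordinates in $\mathsf R$ and satisfies the basic condition at $t^{(a)}$.

Every real polynomial $g$ satisfies $g(t^{(a)},\phi_a(y))=\phi_a(g(t,y))$. By (5.1), the set $U(\nu,y)$ is closed under $(a,a',a'')\mapsto a-a'+a''$. Its image in $\mathbb F_2^{2k}$ is therefore empty or an affine subspace. Hence $\mathcal G$ is a union of at most $\sum\Delta_\nu$ affine subspaces.

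Project one of these subspaces onto the coordinates $(a_{2j-1},a_{2j})$. The image is a proper affine subspace of $\mathbb F_2^2$, so it has at most two points. Each subspace thus has at most $2^k$ points, whereas $\mathcal G$ has $3^k$. □

## 6. Lower bounds for three or more sets

### 6.1. Iterations

We can now prove the main result.

**Theorem 6.1.** *Let $m\ge3$ and $n_1,n_2,n_3\ge d\ge8$, and let $\mathcal A$ be $\mathcal A_+$ or $\mathcal A_I$. Consider an iteration in the sense of Definition 2.1 whose cost is less than*

$$\lfloor d/8\rfloor^2\log_2(3/2).$$

*Suppose that, for almost every $A\in\mathcal A$, some attracting fixed point outputs a global maximizer. Then, for every $A$ in a nonempty open subset of $\mathcal A$, some attracting fixed point outputs a nondegenerate local maximizer that is not global. In particular, no iteration of this cost is generally convergent on $\mathcal A$.*

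*Proof.* The matrices that have such a spurious fixed point form a semialgebraic set. Suppose that this set has empty interior, so that it is null. Add to it the matrices for which the hypothesis fails, and those with a degenerate real solution. By Lemma 2.2, the result is a semialgebraic null set $\mathcal N$.

Take $A(t)$ and $\tau(t)$ from Lemma 5.1. For each branch $\nu$, consider the fixed point system

$$F(A(t),Sy,y)=0. \tag{6.1}$$

At most $s_\nu$ of its equations are quadratic in $y$, and the rest are linear. By Bézout's theorem it has at most $2^{s_\nu}$ nonsingular solutions. Accompany it by the following requirements:

- the inequalities of the branch hold, and $\det F_y\ne0$;
- the matrix $J=-SF_y^{-1}F_z$, which is $T_A'(Sy)$, has spectral radius less than one;
- $x=S'y$ is a nondegenerate local maximizer, and $x^\top A(t)x<\tau(t)$.

Together they form a basic condition, by Lemma 2.3. Every attracting fixed point gives a nonsingular solution of (6.1), because

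$$\det(F_y+F_zS)=\det F_y\cdot\det(I-J)\ne0.$$

For a matrix outside $\mathcal N$, these requirements can be met on some branch exactly when $r^*(A)<\tau$. Indeed, some attracting fixed point outputs a global maximizer, which is nondegenerate, and none outputs a nonglobal nondegenerate local maximizer.

By Lemma 5.1, the accepted set is $\mathcal G$. Theorem 5.2 gives $\sum_\nu2^{s_\nu}\ge(3/2)^k$, contrary to the bound on the cost.

The last assertion follows because an attracting fixed point attracts an open set of initial states. □

For fixed $m\ge3$ and blocks of equal size, a generally convergent iteration thus has cost $\Omega(n^2)$. By Example 1, a vector scaling, a shifted linear solve or a simple extreme eigenpair computation of order $n$ costs $O(n)$. A step assembled from such operations must contain $\Omega(n)$ of them, however many vectors it stores and however often it multiplies by $A$.

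If the state is $x$ alone, rational formulas of arbitrary complexity do not help either. Consider iterations of the form

$$x_i^+=\frac{R_i(A,x)}{\|R_i(A,x)\|},\qquad i=1,\dots,m, \tag{6.2}$$

where $R$ is any rational map. The step is defined where the denominators of $R$ and the blocks $R_i$ are nonzero.

**Theorem 6.2.** *Assume (4.1) and $(3/2)^k>2^m\binom nm$. Suppose that, for almost every $A\in\mathcal A$, some global maximizer is an attracting fixed point of (6.2). Then, on a nonempty open subset of $\mathcal A$, so is some nonglobal local maximizer.*

*Proof.* A point $x\in\mathcal M$ is fixed exactly when $R_i=\rho_ix_i$ with $\rho_i:=x_i^\top R_i>0$ for all $i$. The Jacobian there is

$$\operatorname{diag}\{\rho_i^{-1}I\}\,P_x\,\partial R/\partial x,$$

which is rational in $(A,x)$. Being an attracting fixed point is therefore a basic condition on $(A,x)$.

If the conclusion fails, form $\mathcal N$ as in the preceding proof. Apply Theorem 5.2 to the single system (1.2) with $A=A(t)$. As the basic condition, require that $x$ be an attracting fixed point and a nondegenerate local maximizer with $x^\top Ax<\tau(t)$. The accepted set is again $\mathcal G$. Lemma 2.2 then gives $\Delta\ge(3/2)^k$, a contradiction. □

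For three blocks of equal size $d$, the numerical hypothesis holds whenever $d\ge56$.

### 6.2. Global optimality conditions

The conditions of [10] and [23] are polynomial matrix inequalities in $(A,x)$, since $\Lambda(x)$ is polynomial. Any finite conjunction of polynomial equations and weak inequalities can be written in the same form. We allow additional multipliers as well.

**Theorem 6.3.** *Assume (4.1). Let $C(A,x,w)$ be a symmetric $\ell\times\ell$ polynomial matrix, of degree at most $\delta$ in $w\in\mathbb R^p$ and of any degree in $(A,x)$. Suppose that, for almost every $A\in\mathcal A$, a nondegenerate local maximizer $x$ is global if and only if $C(A,x,w)\succeq0$ for some $w$. Then*

$$2^m\binom nm(\ell\delta+2)^p\ge(3/2)^k.$$

*Proof.* We first replace the multipliers by nonsingular solutions of a polynomial system. Fix an $A$ for which the hypothesis holds and all real solutions are nondegenerate. For $\alpha,\eta>0$, put

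$$\Omega_x=\{w:\ C(A,x,w)+\eta I\succ0,\ \ \alpha\|w\|^2<1\}.$$

Let $x$ be one of the finitely many local maximizers. If $x$ is global, then $\Omega_x\ne\emptyset$ for small $\alpha$ and every $\eta$. If it is not, compactness shows that for each $\alpha$ the set $\Omega_x$ is empty for small $\eta$. So, for successively small $(\alpha,\eta)$, the set $\Omega_x$ is nonempty exactly when $x$ is global.

The polynomial

$$\psi(w)=(1-\alpha\|w\|^2)\det\big(C(A,x,w)+\eta I\big)$$

has degree at most $\ell\delta+2$. It is positive on the bounded open set $\Omega_x$ and zero on its boundary. If $\Omega_x\neq\emptyset$, then for each $b\in\mathbb R^p$ the function $\log\psi(w)-b^\top w$ has a maximum in $\Omega_x$. At that point,

$$\nabla\psi(w)-\psi(w)b=0. \tag{6.3}$$

By Sard's theorem, the critical values of $\nabla\psi/\psi$ on $\Omega_x$ form a semialgebraic null set. Successively small $b$ avoid this set, and then all solutions of (6.3) in $\Omega_x$ are nonsingular.

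Append $\alpha,\eta,b_1,\dots,b_p$, in this order, to the parameters of Lemma 5.1. Consider the system (1.2), (6.3) in $(x,\lambda,w)$, with $A=A(t)$. Its Jacobian is block triangular, so it has at most $\Delta(\ell\delta+2)^p$ nonsingular solutions. Require that $x$ be a nondegenerate local maximizer, that $w\in\Omega_x$, and that $x^\top Ax<\tau(t)$.

This condition is basic. The matrices excluded at the start form a semialgebraic null set, so Lemma 5.1 shows that the accepted set is $\mathcal G$. Theorem 5.2 completes the proof. □

Taking $p=0$ shows that, for three blocks of equal size $d\ge56$, no polynomial matrix inequality in $A$, $x$ and $\Lambda$ characterizes global maximizers, even generically. For fixed $m\ge3$, equal block sizes and $\ell,\delta\le n^{O(1)}$, we obtain $p=\Omega(n^2/\log n)$. For two sets, by contrast, $\Lambda-A\succeq0$ is a characterization with $p=0$ [10].

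## 7. Conclusions

Within the class of iterations studied here, generic convergence to the absolute maximum at the cost of a power method is possible for two sets and impossible for three large sets. The reason is that an attracting fixed point of a generally convergent iteration is an algebraic certificate of global optimality. With three sets, such a certificate must decide positivity of arbitrary trigonometric polynomials of degree proportional to $d^2$, and this forces quadratically many nonlinear operations or comparisons.

The theorems have limits. They concern exact global optimality, and give no estimate of the size of the bad open set or of the correlation lost there. They do not cover randomized or time-dependent methods, or limits that are nonisolated, neutral, or points of nonsmoothness. They also leave room for a specially computed starting point, in the spirit of [23], to avoid the spurious attractors, although Theorem 6.3 restricts how such a success could be certified.

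It would be of interest to know whether a comparable lower bound holds for computing a successful starting point, and whether a practical generally convergent iteration of cost $O(n^2)$ exists for three sets.

## REFERENCES

1. C. Andradas, L. Bröcker and J. M. Ruiz, *Constructible Sets in Real Geometry*, Springer, 1996.
2. A. I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., **10** (1993), pp. 1–13.
3. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
4. M. Ben-Or, *Lower bounds for algebraic computation trees*, Proc. 15th ACM STOC, 1983, pp. 80–86.
5. N. Boumal, V. Voroninski and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math., **73** (2020), pp. 581–608.
6. M. T. Chu and J. L. Watterson, *On a multivariate eigenvalue problem, Part I: Algebraic theory and a power method*, SIAM J. Sci. Comput., **14** (1993), pp. 1089–1106.
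7. A. Degtyarev, I. Itenberg and V. Kharlamov, *On the number of components of a complete intersection of real quadrics*, arXiv:0806.4077.
8. D. Grigoriev, M. Karpinski and R. Smolensky, *Randomization and the computational power of analytic and algebraic decision trees*, Comput. Complexity, **6** (1996/97), pp. 376–388.
9. D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, **14** (2005), pp. 20–52.
10. M. Hanafi and J. M. F. ten Berge, *Global optimality of the successive Maxbet algorithm*, Psychometrika, **68** (2003), pp. 97–103.
11. P. Horst, *Relations among m sets of measures*, Psychometrika, **26** (1961), pp. 129–149.
12. H. Hotelling, *Relations between two sets of variates*, Biometrika, **28** (1936), pp. 321–377.
13. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., **176** (2019), pp. 311–337.
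14. C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math., **125** (1987), pp. 467–493.
15. A. Morgan and A. Sommese, *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput., **24** (1987), pp. 101–113.
16. M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., **2** (1973), pp. 60–66.
17. M. O. Rabin, *Proving simultaneous positivity of linear forms*, J. Comput. System Sci., **6** (1972), pp. 639–650.
18. J. Rupnik, P. Skraba, J. Shawe-Taylor and S. Guettes, *A comparison of relaxations of multiset canonical correlation analysis and applications*, arXiv:1302.0974.
19. M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
20. M. Shub and S. Smale, *On the existence of generally convergent algorithms*, J. Complexity, **2** (1986), pp. 2–11.
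21. S. Smale, *On the efficiency of algorithms of analysis*, Bull. Amer. Math. Soc., **13** (1985), pp. 87–121.
22. V. Strassen, *Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten*, Numer. Math., **20** (1973), pp. 238–251.
23. L.-H. Zhang and M. T. Chu, *Computing absolute maximum correlation*, IMA J. Numer. Anal., **32** (2012), pp. 163–184.
24. L.-H. Zhang and L.-Z. Liao, *An alternating variable method for the maximal correlation problem*, J. Global Optim., **54** (2012), pp. 199–218.
25. L.-H. Zhang, L.-Z. Liao and L.-M. Sun, *Towards the global solution of the maximal correlation problem*, J. Global Optim., **49** (2011), pp. 91–107.
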